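# Moving One Center at a Time: A Universal Bound on Bad Maxima of the Gaussian Mixture Likelihood, and Robust Fitting in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The population likelihood of an equally weighted mixture of $M$ spherical Gaussians can have local maxima that are arbitrarily worse than the global maximum. We show that this cannot happen once a single center may be relocated. If no such move increases the likelihood, then the log-likelihood is within a universal constant of its maximum, for every $M$, in every dimension, and without separation. The bound is robust: for an arbitrary data distribution, the Kullback–Leibler divergence to the fitted mixture is $O(1+\mathrm{OPT})$, where $\mathrm{OPT}$ is that of the best fit. We then show how to find good relocations from samples in quasi-polynomial time, assuming only a fourth moment bound. This gives divergence $O(1+\mathrm{OPT})$ with exactly $M$ components, and $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ with $O(M\varepsilon^{-1}\log\varepsilon^{-1})$ components. Quasi-polynomial cost is necessary for statistical query algorithms. These results address the question of Jin, Zhang, Balakrishnan, Wainwright and Jordan of when the robustness of maximum likelihood can be attained efficiently.

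## 1 Introduction

Gaussian mixture models are usually fitted by local ascent on the likelihood, most often with the EM algorithm. Srebro [27] asked whether every local maximum is global when the sample is infinite and comes from an equally weighted mixture of $M$ unit-variance spherical Gaussians. Jin, Zhang, Balakrishnan, Wainwright and Jordan [18] showed that it need not be. For $M\ge3$ the gap in log-likelihood between a local and a global maximum can exceed any constant, and randomly initialized EM can need exponentially many restarts to avoid such a gap.

The positive results obtained since then restrict the problem. EM converges globally for two balanced components [7, 32], and in one dimension if the weights are also fitted [16]. Over-parameterized gradient EM converges for well-separated mixtures [34], whose local maxima are described in [6]. All of these results assume that the data follow the model.

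Jin et al. also raised a question about that assumption. Maximum likelihood is robust to perturbations of the model in Kullback–Leibler (KL) divergence, and they asked when an efficient algorithm can be nearly as accurate while keeping this robustness. Without separation, the known learners that return $M$ components are polynomial only for fixed $M$ [17, 28], as is the robust learner of [9]. Faster algorithms assume a well-specified model, and return either many more components [10] or a density outside the model [11, 30]. A constant-factor approximation to $k$-means also gives a likelihood guarantee (see [1]). Its additive error is of order $d+\log M$ in dimension $d$, since the noise alone contributes about $d$ to the $k$-means cost.

**A three-component example.** In the construction of [18], one fitted center sits between two true components, while two fitted centers share the third. No small perturbation helps, but moving one of the two redundant centers does. Such moves are the basis of split-and-merge EM [31] and random swap EM [33]. It is much less clear that they help when many components overlap in high dimension. There may then be no visibly redundant center and no visibly neglected component.

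Our first main result is that they always help until the gap is bounded. For any data distribution and any configuration, some relocation of one center recovers a $1/(2M)$ fraction of the likelihood gap, apart from an allowance of $O(1+\mathrm{OPT})$. Srebro's conjecture therefore holds up to an additive universal constant if "local" is taken to mean "one center at a time". Under separation of order $\sqrt{\log M}$ it holds exactly.

Finding a good relocation is itself a non-convex problem in $\mathbb R^d$, and the best centers need not be statistically identifiable. Our second main result solves this problem well enough in quasi-polynomial time. To our knowledge, no sub-exponential algorithm was known to reach a bounded gap with exactly $M$ components, even for well-specified data. We also show that statistical query algorithms cannot do so in polynomial time, even when $\mathrm{OPT}\to0$.

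Two ideas drive the proofs. The first is an inequality that bounds the total cost of deleting centers, with no dependence on $M$ or $d$. We combine it with the pairing argument from the analysis of local search for $k$-median and $k$-means [2, 19]. The second is a dichotomy. Either the direction from a proposed center to an ideal one shows up in certain conditional moments, or the proposed center is already about as useful as the ideal one.

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, with three technical lemmas deferred to the appendix.

## 2 Background and Preliminaries

Throughout, $M\ge2$, and $C,c$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\gamma$ for the standard Gaussian measure.

### 2.1 Gaussian mixture models

Let $\phi_\theta$ be the density of $\mathcal N(\theta,I_d)$. For $\mu=(\mu_1,\dots,\mu_M)$, put $p_\mu=\frac1M\sum_i\phi_{\mu_i}$. The data $X$ have an arbitrary law $P$ with finite second moment. The population log-likelihood of a density $q$ is $\mathcal L(q)=\mathbb E\log q(X)$, and we abbreviate $\mathcal L(p_\mu)$ to $\mathcal L(\mu)$. We assume that
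$$\mathrm{OPT}=\inf_\mu \mathrm{KL}(P\,\|\,p_\mu)$$
is finite. Differences of log-likelihoods are then differences of KL divergences. The model is *well specified* if $P$ has density $p_{\mu^*}$ for some $\mu^*$.

### 2.2 Relocations

A *relocation* replaces one center $\mu_i$ by a point $\theta\in\mathbb R^d$. Denote the result by $\mu^{i\to\theta}$, and let
$$\Delta(\mu)=\sup_{i,\theta}\ \mathcal L(\mu^{i\to\theta})-\mathcal L(\mu).$$
We call $\mu$ *relocation-stable* if $\Delta(\mu)=0$. Such a point is a critical point of $\mathcal L$, and hence a fixed point of population EM.

### 2.3 Standard inequalities

- **Donsker–Varadhan.** $\mathbb E_Qf\le \mathrm{KL}(Q\|\gamma)+\log\mathbb E_\gamma e^f$.
- **Prékopa [25].** If $f$ is concave, then $u\mapsto\gamma(f>u)$ is log-concave.
- **Talagrand [29].** If $\mathrm{KL}(Q\|\mathcal N(m,I))=K$, then $X\sim Q$ can be written as $m+G+\delta$, with $G\sim\gamma$ and $\mathbb E|\delta|^2\le2K$.
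- **Hypercontractivity [24].** A polynomial $f$ of degree at most $t$ in Gaussian variables, with values in a Euclidean space, satisfies $\|f\|_{L^q}\le(q-1)^{t/2}\|f\|_{L^2}$ for $q\ge2$.

## 3 Main results

### 3.1 Structural properties

**Theorem 1.** *For every $P$, $d$ and $M$, and all configurations $\mu$ and $\mu^*$,*
$$\mathcal L(\mu^*)-\mathcal L(\mu)\le 2M\Delta(\mu)+C\big(1+\mathrm{KL}(P\|p_{\mu^*})\big).$$
*In particular, every relocation-stable $\mu$ satisfies $\mathrm{KL}(P\|p_\mu)\le C(1+\mathrm{OPT})$.*

In the well-specified case, a relocation-stable point is thus within a universal constant of the global maximum. An initial gap $g\ge2$ is reduced to a constant by $O(M\log g)$ best relocations. EM steps may be inserted freely, since they do not decrease the likelihood. We have not optimized $C$.

The additive constant cannot be dropped. Take $d=1$, true centers $\pm0.1$, and $\mu=(0,0)$, which is not a global maximum. By Jensen's inequality, moving one center to $\theta$ changes $\mathcal L$ by at most
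$$-\theta^2/4+\log\cosh\Big(\tfrac12\sqrt{1.01\,\theta^2+\theta^4/4}\Big)\le0.$$
Separation removes the constant.

**Theorem 2.** *There is a universal $C_0$ such that, if the model is well specified and the true centers are at pairwise distance at least $C_0\sqrt{\log M}$, every relocation-stable point is a global maximum.*

### 3.2 Algorithmic consequences

Our algorithms draw independent samples from $P$. Running time counts samples and operations on real numbers.

**Theorem 3.** *Suppose that $\mathbb E|X|^4\le V^4$ for a given $V\ge1$. There are randomized algorithms that achieve the following with probability at least $0.99$.*

*(a) In time $\exp\big(\mathrm{poly}(\log(dMV))\big)$, find exactly $M$ centers $\mu$ with*
$$\mathrm{KL}(P\|p_\mu)\le C(1+\mathrm{OPT}).$$

*(b) Given $\varepsilon\in(0,1/2)$, in time $\exp\big(\mathrm{poly}(\varepsilon^{-1}\log(dMV))\big)$, find a mixture $q$ of $O(M\varepsilon^{-1}\log\varepsilon^{-1})$ identity-covariance Gaussians with*
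$$\mathrm{KL}(P\|q)\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon.$$

Equal weights in the benchmark are a mild restriction. Given a mixture with weights $\lambda_1,\dots,\lambda_M$ and an integer $r\ge1$, repeat its $j$-th center $\lceil rM\lambda_j\rceil$ times. This shows that its density is at most $1+1/r$ times that of an equally weighted mixture with $(r+1)M$ centers. So we can compete with arbitrary weights by replacing $M$ with $2M$ in (a), or with $O(M/\varepsilon)$ in (b).

Our algorithms use the data only to estimate expectations. A *statistical query* of tolerance $\tau$ [20] returns $\mathbb Eh(X)$ to within $\tau$, for a chosen $h:\mathbb R^d\to[-1,1]$. In this model, quasi-polynomial cost is unavoidable.

**Theorem 4.** *Let $d=M$ be a sufficiently large power of two, and let $n=M^{c\log M/\log\log M}$. Consider any algorithm that makes at most $n$ statistical queries of tolerance $1/n$ and outputs an arbitrary density $q$. There are a distribution $P$ with $\mathrm{OPT}\le C/\log M$ and $\mathbb E|X|^4\le3d^2$, and valid answers to the queries, such that $\mathrm{KL}(P\|q)>\log M$ with probability at least $1/2$.*

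The construction is in the spirit of the moment-matching lower bounds of [12, 13]. The powers of the logarithm in Theorems 3 and 4 do not match, and we leave the exact power open.

## 4 Proofs

Fix a comparison configuration $\mu^*$. Attach to $X$ a label $J$ with
$$\Pr(J=j\mid X)=\frac{\phi_{\mu^*_j}(X)}{Mp_{\mu^*}(X)}.$$
Let $\pi_j=\Pr(J=j)$. Let $P_j$ be the law of $X$ given $J=j$, with expectation $\mathbb E_j$ and mean $m_j$. Put $K_j=\mathrm{KL}(P_j\|\mathcal N(m_j,I))$ and $K=\sum_j\pi_jK_j$. The chain rule gives
$$\mathrm{KL}(P\|p_{\mu^*})=\sum_j\pi_j\log(M\pi_j)+\sum_j\pi_j\mathrm{KL}(P_j\|\mathcal N(\mu_j^*,I))\ \ge\ K. \tag{1}$$

The algorithm will not always find $m_j$, so we allow substitutes for $\phi_{m_j}$. A *surrogate* is a bounded positive function $g$ with $\log g\in L^1(P)$. Its error for label $j$ is
$$e_j(g)=\mathbb E_j\big(\log(\phi_{m_j}/g)\big)_+ .$$
Given surrogates $g_1,\dots,g_M$, write $\bar e=\sum_j\pi_je_j(g_j)$. By Jensen's inequality with weights $\Pr(J=j\mid X)$, and since $\mathbb E_j\log\phi_{m_j}\ge\mathbb E_j\log\phi_{\mu_j^*}$,
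$$\mathbb E\log\Big(\frac1M\sum_jg_j\Big)\ge\mathcal L(\mu^*)+\sum_j\pi_j\mathbb E_j\log\frac{g_j}{\phi_{\mu_j^*}}\ge\mathcal L(\mu^*)-\bar e. \tag{2}$$

### 4.1 Proof of Theorem 1

Write $S=\sum_i\phi_{\mu_i}$ and $S_{-i}=S-\phi_{\mu_i}$. The cost of deleting center $i$ is $\log(S/S_{-i})$. We first show that data from one nearly Gaussian component depend heavily on at most one center. We then choose relocations that respect these centers.

#### 4.1.1 The cost of deleting centers

**Lemma 1.** *For every $\mu$ and $m\in\mathbb R^d$ there is an index $\sigma$ such that every distribution $Q$ satisfies*
$$\mathbb E_Q\sum_{i\ne\sigma}\log\frac S{S_{-i}}\le\frac14\,\mathbb E_Q\log\Big(1+\frac{\phi_m}S\Big)+C\big(1+\mathrm{KL}(Q\|\mathcal N(m,I))\big).$$

*Proof.* Translate so that $m=0$. Define
$$r_i=|\mu_i|,\qquad Y_i=\log\frac{\phi_{\mu_i}}{\phi_0}=\langle\mu_i,x\rangle-\frac{r_i^2}2,\qquad f_i=\log\frac{\phi_{\mu_i}}{S_{-i}}.$$
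Each $f_i$ is concave, and $f_i\le Y_i-Y_l$ for $l\neq i$. The open sets $A_i=\{f_i>0\}$ are disjoint. Relabel so that $p_i=\gamma(A_i)$ is non-increasing, and take $\sigma=1$.

We have $\log(S/S_{-i})\le(f_i)_++2\phi_{\mu_i}/S$. On $A_i$ we have $S\le2\phi_{\mu_i}$, and so $\log(1+\phi_0/S)\ge\max(0,-Y_i-\log2)$. Therefore
$$\sum_{i\ge2}\log\frac S{S_{-i}}-\frac14\log\Big(1+\frac{\phi_0}S\Big)\le3+\Xi,\qquad \Xi=\sum_{i\ge2}1_{A_i}\min\Big(f_i,\ f_i+\frac{Y_i}4\Big).$$
Put $\lambda=1/20000$ and $I_i=\mathbb E_\gamma[1_{A_i}e^{\lambda\Xi}]$. We will show that $\sum_{i\ge2}I_i\le3$. Then $\mathbb E_\gamma e^{\lambda\Xi}\le4$, and the Donsker–Varadhan inequality finishes the proof.

Fix $i\ge2$ with $p_i>0$, and let $s=\sqrt{2\log(1/p_i)}$. Since $p_i\le1/2$, we have $s>1$. If $r_k>r_l$, the Gaussian tail bound gives
$$p_k\le\gamma(Y_k>Y_l)\le e^{-(r_k-r_l)^2/8}.$$
Applying this in both orders, and using $p_l\ge p_i$, we get
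$$|r_i-r_l|\le2s\qquad\text{for all }l<i. \tag{3}$$
Also, if $U$ is an affine function with mean $b$ and standard deviation $v$ under $\gamma$, then Hölder's inequality with exponent $1+s/v$ gives
$$\mathbb E_\gamma[1_{A_i}e^U]\le p_i\exp(b+vs+v^2/2). \tag{4}$$

**Case 1: $r_i\ge100s$.** By (3), $Y_i-Y_1+Y_i/4$ has mean at most $-0.1r_i^2$ and standard deviation at most $3r_i$. By (4),
$$I_i\le p_i\exp\big(\lambda r_i^2(-0.1+0.03+4.5\lambda)\big)\le p_i.$$

In the two remaining cases $r_i<100s$. By (3), for every $l<i$ the variable $Y_i-Y_l$ then has mean at most $202s^2$ in absolute value, and standard deviation at most $202s$.

**Case 2: $r_i<100s$ and $p_i\le i^{-4}$.** Apply (4) to $U=\lambda(Y_i-Y_1)$. This gives $I_i\le p_ie^{s^2/4}=\sqrt{p_i}\le i^{-2}$.

**Case 3: $r_i<100s$ and $p_i>i^{-4}$.** Let $T=610s^2$. Here $s^2<8\log i$, so $T<4880\log i$.

For $l<i$ we have $f_i\ge Y_i-Y_l-\log2$ on $A_l$. Moreover,
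$$\gamma(Y_l-Y_i>606s^2)\le e^{-2s^2}=p_i^4\le p_i/2.$$
So $f_i>-T$ on a subset of $A_l$ of measure at least $p_l-p_i/2\ge p_i/2$. The function $F(u)=\gamma(f_i>u)$ therefore satisfies
$$F(0)=p_i,\qquad F(-T)\ge p_i\,\frac{i+1}2\ge p_i\sqrt i.$$
Since $F$ is log-concave, for $u\ge0$ we obtain
$$F(u)\le p_i\exp\Big(-\frac{u\log i}{2T}\Big)\le p_ie^{-u/10^4}.$$
The factor $\log i$ has cancelled, which is why the lemma does not depend on $M$. It follows that $I_i\le p_i+\int_0^\infty\lambda e^{\lambda u}F(u)\,du\le2p_i$.

Summing over the three cases gives $\sum_{i\ge2}I_i\le2+\sum_{i\ge2}i^{-2}\le3$. ∎

#### 4.1.2 Choosing the relocations

We use the pairing of Arya et al. [2]. Given a map $\sigma:[M]\to[M]$, let $n_i=|\sigma^{-1}(i)|$. If $n_{\sigma(j)}=1$, set $i(j)=\sigma(j)$. The number of remaining labels $j$ is
$$\sum_{i:\,n_i\ge2}n_i\le2\sum_{i:\,n_i\ge2}(n_i-1)=2\,\big|\{i:n_i=0\}\big|.$$
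Assign these labels to indices with $n_i=0$, at most two to each. Then
$$j\mapsto i(j)\text{ is at most two-to-one, and }i(j)\ne\sigma(l)\text{ whenever }j\ne l. \tag{5}$$

**Lemma 2.** *For every $\mu$ there is a map $j\mapsto i(j)$ such that all surrogates $g_1,\dots,g_M$ satisfy*
$$\sum_j\mathbb E\log\frac{S_{-i(j)}+g_j}S\ge\frac12\big(\mathcal L(\mu^*)-\mathcal L(\mu)\big)-C(1+K)-2\bar e.$$

*Proof.* Let $\sigma(j)$ be the index given by Lemma 1 for $m=m_j$, and define $i(j)$ as above. Write
$$\log\frac{S_{-i(j)}+g_j}S=\log\Big(1+\frac{g_j}S\Big)-c_j,\qquad c_j=\log\Big(1+\frac{\phi_{\mu_{i(j)}}}{S_{-i(j)}+g_j}\Big). \tag{6}$$
Fix a label $l$. By (5),
$$\sum_{j\ne l}c_j\le2\sum_{i\ne\sigma(l)}\log\frac S{S_{-i}}. \tag{7}$$
For the remaining term, the Donsker–Varadhan inequality gives
$$\mathbb E_lc_l\le\mathbb E_l\log\big(1+\phi_{\mu_{i(l)}}/\phi_{m_l}\big)+e_l(g_l)\le K_l+\log2+e_l(g_l).$$
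We also have $\mathbb E_l\log(1+\phi_{m_l}/S)\le\mathbb E_l\log(1+g_l/S)+e_l(g_l)$. Lemma 1 with $Q=P_l$ now yields
$$\mathbb E_l\sum_jc_j\le\frac12\mathbb E_l\log\Big(1+\frac{g_l}S\Big)+C(1+K_l)+\frac32e_l(g_l).$$
Let $\Gamma=\sum_j\mathbb E\log(1+g_j/S)$. Averaging over $l$ with weights $\pi_l$ gives
$$\sum_j\mathbb Ec_j\le\frac\Gamma2+C(1+K)+\frac32\bar e.$$
Finally, $\Gamma\ge\mathbb E\log(\sum_jg_j/S)\ge\mathcal L(\mu^*)-\mathcal L(\mu)-\bar e$ by (2). Substitute both bounds into (6). ∎

To prove Theorem 1, take $g_j=\phi_{m_j}$. Then $\bar e=0$, and each of the $M$ terms on the left side of Lemma 2 is at most $\Delta(\mu)$. The theorem follows from (1). ∎

### 4.2 Proof of Theorem 2

Here $\pi_j=1/M$ and $P_j=\mathcal N(\mu_j^*,I)$. Let $\xi=C_0\sqrt{\log M}$ and $g_j=\phi_{\mu_j^*}$. Let $\mu_{\sigma(j)}$ be a fitted center nearest to $\mu^*_j$, at distance $r_j$. Define $i(j)$ from this $\sigma$, so that (5)–(7) hold. Call $j$ *missed* if $r_j>\xi/10$. We sum (6) over missed $j$ and take expectations under each $P_l$ in turn.

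Suppose first that $l$ is missed. Write $X=\mu_l^*+G$, and let $\zeta$ be the largest absolute projection of $G$ on the $M$ unit vectors pointing from $\mu_l^*$ to the fitted centers. Then $\mathbb E\zeta^2\le C\log M$, and
$$-\frac{r_l^2}2-r_l\zeta\le\log\frac{\phi_{\mu_{\sigma(l)}}}{g_l}\le\log\frac S{g_l}\le\log M-\frac{r_l^2}2+r_l\zeta+\frac{\zeta^2}2.$$
For large $C_0$, this gives $\mathbb E_l\log(g_l/S)\ge0.4r_l^2$ and $\mathbb E_l\log(S/\phi_{\mu_{\sigma(l)}})\le0.05r_l^2$. Since $\prod(1-w_i)\ge1-\sum w_i$ for $w_i\in[0,1]$, the right side of (7) is at most $2\log(S/\phi_{\mu_{\sigma(l)}})$. Also $\mathbb E_lc_l\le\log2$. Hence $P_l$ contributes at least $0.3r_l^2-\log2$.

Suppose next that $l$ is not missed. For missed $j$ we have $c_j\le\log(1+e^y)$, where $y=\log(\phi_{\mu_{i(j)}}/\phi_{\mu_{\sigma(l)}})$ is Gaussian under $P_l$. Let $\rho=|\mu_{i(j)}-\mu_l^*|$.

- If $\rho<\xi/2$, then $y$ has non-positive mean and standard deviation at most $\xi$, so $\mathbb E_lc_j\le\log2+\xi$. For each $j$, this happens for at most one $l$.
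- If $\rho\ge\xi/2$, then $y$ has mean at most $-0.48\rho^2$ and standard deviation at most $1.2\rho$. So $\mathbb E_lc_j\le3\,\mathbb E_le^{y/3}\le3e^{-0.08\rho^2}\le1/M$.

The total gain of these relocations is therefore at least
$$\frac1M\sum_{j\text{ missed}}\big(0.3r_j^2-\xi-3\big),$$
which is positive if any label is missed. Hence a relocation-stable $\mu$ has one center within $\xi/10$ of each true center.

Segol and Nadler [26] proved that, for known equal weights and separation at least $C_0\sqrt{\log M}$, population EM converges to $\mu^*$ from every such configuration. Since $\mu$ is a fixed point of EM, it equals $\mu^*$ up to relabeling. ∎

### 4.3 Proof of Theorem 3

We may assume $\varepsilon\le1/100$. Set
$$N=\frac{100\,dMV}\varepsilon,\qquad\Lambda=\frac{\log N}\varepsilon,\qquad\eta=N^{-20},$$
and let $D$ be the least even integer above $\Lambda^5$. Note that $900\le\Lambda\le N^2/100$ and $e^{-\Lambda}\le N^{-100}$.

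Let $\mathcal B$ be the ball of radius $2N^2$ about the origin. In this section $S$ denotes any *admissible* function, meaning a finite positive combination of densities $\phi_\theta$ with $\theta\in\mathcal B$, of total mass in $[1,N]$.

**Proposition 1.** *Given an admissible $S$ with $\mathrm{poly}(N)$ terms, one can compute in time $\exp(\Lambda^C)$, without knowing $\mu^*$, a list $\Theta\subset\mathcal B$ with the following property. With probability at least $1-e^{-\Lambda}$, for every $j$ there are $\theta\in\Theta$ and a surrogate $g$ such that*
$$\mathbb E\log(S+\phi_\theta)\ge\mathbb E\log(S+g)-N^{-6},\qquad\pi_je_j(g)\le3\varepsilon\pi_j(1+K_j)+\frac\varepsilon M. \tag{8}$$

The point $\theta$ need not be close to $m_j$. It only has to be about as useful as $m_j$ when added to $S$. Summing (8) over $j$ gives $\bar e\le4\varepsilon(1+K)$.

#### 4.3.1 The two algorithms

Choose $\mu^*$ with $\mathrm{KL}(P\|p_{\mu^*})\le\mathrm{OPT}+\varepsilon$, and write $\mathrm{gap}(q)=\mathcal L(\mu^*)-\mathcal L(q)$. A mixture $q$ with centers in $\mathcal B$ satisfies $|\log(q/\phi_0)|\le2N^2|X|+2N^4$. By Chebyshev's inequality and a union bound, $\exp(\Lambda^C)$ fresh samples per round let us select a candidate whose likelihood is within $N^{-6}$ of the best. Both algorithms compute at most $N^4$ lists, so the total failure probability can be kept below $0.01$.

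**Part (a).** Take $\varepsilon=1/100$. Start with all centers at the origin, where the gap is at most $V^2$. In each round, apply Proposition 1 to every $S_{-i}$, and select among all relocations of $\mu_i$ to a point of the $i$-th list.

Apply Lemma 2 to the surrogates $g_j$ that (8) provides for $S_{-i(j)}$. The best of the $M$ corresponding relocations is at least as good as their average, so
$$\mathrm{gap}_{\rm new}\le\Big(1-\frac1{2M}\Big)\mathrm{gap}+\frac{C(1+K)}M.$$
After $\lceil4M\log V\rceil$ rounds the gap is at most $C(1+K)$. By (1), this proves (a).

**Part (b).** Start from the output of (a), and add components greedily, as in Li and Barron [22]. Given the current mixture $q$, apply Proposition 1 to $S=(M/\varepsilon)q$ and select among the mixtures
$$q_\theta=\frac{S+\phi_\theta}{M/\varepsilon+1},\qquad\theta\in\Theta.$$
Let $\bar g=\frac1M\sum_jg_j$. We average (8) over $j$ and use $\sum_j\log(1+x_j)\ge\log(1+\sum_jx_j)$ for $x_j\ge0$. This gives
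$$\max_{\theta\in\Theta}\mathcal L(q_\theta)-\mathcal L(q)\ge\frac1M\Big(\mathbb E\log\Big(1+\frac{\varepsilon\bar g}q\Big)-\varepsilon\Big)-N^{-6}.$$
The weighted AM–GM inequality gives $\log(1+\varepsilon x)\ge\log(1+\varepsilon)+\frac\varepsilon{1+\varepsilon}\log x$. By (2), $\mathbb E\log(\bar g/q)\ge\mathrm{gap}(q)-4\varepsilon(1+K)$. With $\tau=\varepsilon/((1+\varepsilon)M)$, we obtain
$$\mathrm{gap}_{\rm new}\le(1-\tau)\,\mathrm{gap}+C\tau\varepsilon(1+K).$$
After $\lceil\tau^{-1}\log(1/\varepsilon)\rceil$ rounds the gap is at most $C\varepsilon(1+K)$. Using (1) and rescaling $\varepsilon$ proves (b).

#### 4.3.2 Three lemmas

Let $\mathrm{He}_t$ be the monic probabilists' Hermite polynomial. Let $H_t(x)=\mathbb E(x+\mathrm iZ)^{\otimes t}$, with $Z\sim\gamma$, be the Hermite tensor. For unit vectors $u$ it satisfies $\langle H_t(x),u^{\otimes t}\rangle=\mathrm{He}_t(\langle u,x\rangle)$.

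The following lemmas are proved in the appendix. The first adapts the filtering method of [9, 14]. It makes conditional moment tensors small while keeping nearly Gaussian data.

**Lemma 3.** *Let $\theta\in\mathcal B$, $B\ge1$ and $\beta=3(B+\Lambda^6)$. Let the ball $\{|x|\le N^{10}\}$ be partitioned into at most $N^{13}$ efficiently recognizable cells $I$. In time $\exp(\Lambda^C)$ one can compute a subset $W$ of this ball and symmetric tensors $\widehat T_{I,t}$, $1\le t\le D$, such that the following hold with probability at least $1/2$.*

*(a) For all $I$ and $t$,*
$$\big\|\widehat T_{I,t}-\mathbb E[1_{W\cap I}(X)H_t(X-\theta)]\big\|\le\frac{\eta\Lambda^{-4D}}{10},\qquad\|\widehat T_{I,t}\|\le\beta^t\big(P(W\cap I)+\eta\big).$$

*(b) For every random vector $X'=\theta+G+v$, where $G\sim\gamma$ and $v$ may depend on $G$,*
$$\Pr(X'\notin W)\le\Pr(|X'|>N^{10})+\Pr(|v|>B)+\eta.$$

The second extracts a direction from a tensor by random contraction, an idea used for tensor decomposition in [3, 23].

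**Lemma 4.** *Let $T\ne0$ be a symmetric tensor of order $t$, and let $u$ be a unit vector with $|\langle T,u^{\otimes t}\rangle|\ge\alpha^t\|T\|$, where $0<\alpha\le1$. Let $y=T(G_1,\dots,G_{t-1},\cdot)$ for independent $G_i\sim\gamma$. Then $|\langle y,u\rangle|>\alpha|y|/2$ with probability at least $\exp(-Ct/\alpha^3)$.*

The third says that little is gained by moving a center in a direction along which the data look Gaussian. Let $\psi(s)=\log(1+e^s)$.

**Lemma 5.** *Let $R>0$ and $\kappa=(1+R)/\Lambda^4$. Let $\nu$ be a compactly supported measure on $\mathbb R$ of mass $a_0\le1$. Put $\bar a=a_0+\eta$, and suppose that*
$$\Big|\int\mathrm{He}_t\,d\nu\Big|\le\kappa^t\bar a\qquad\text{for }1\le t\le D. \tag{9}$$

*(a) For even $t\le D$, $\int z^t\,d\nu\le\bar a(\kappa+\sqrt t)^t$.*

*(b) If $R\le\Lambda$, then for every real $b$,*
$$\int\psi\big(b-\varepsilon+Rz-R^2/2\big)\,d\nu(z)\le a_0\psi(b)+2\eta.$$

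#### 4.3.3 Proof of Proposition 1

We run a random walk from the origin, stopped if it leaves $\mathcal B$. One step from $\theta$ proceeds as follows.

1. Let $b(x)=\log(\phi_\theta(x)/S(x))$. Partition $\{|x|\le N^{10}\}$ into cells $I=\{b_I\le b<b_I+\varepsilon\}$, with $b_I\in\varepsilon\mathbb Z$. Since $|b|\le5N^{12}$ on this ball, there are at most $N^{13}$ cells.
2. Choose a uniformly random power of two $B\in[1,N^8]$, and apply Lemma 3.
3. Choose $(I,t)$ uniformly, and contract $\widehat T_{I,t}$ to a vector $y$ as in Lemma 4.
4. Move to $\theta+hy/|y|$, where $h$ is uniform on $\{\pm2^k:k\in\mathbb Z,\ |k|\le\Lambda\}$. If $y=0$, stay at $\theta$.

The list $\Theta$ consists of all points of $\mathcal B$ visited by a number of independent walks.

Fix $j$, and call $\theta$ *adequate* if (8) holds for some $g$. If $\pi_j<N^{-4}$, then the origin is adequate with $g=\phi_0$, because
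$$\pi_je_j(\phi_0)\le\mathbb E\big[|X|^21_{J=j}\big]\le V^2\sqrt{\pi_j}\le\varepsilon/M.$$
Assume from now on that $\pi_j\ge N^{-4}$. Then $\mathbb E_j|X|^4\le N^8$ and $|m_j|\le N^2$.

Consider a point $\theta$ with $R=|m_j-\theta|\le N^2$. Write $m_j=\theta+Ru$ with $|u|=1$, and let $z=\langle u,X-\theta\rangle$. Under $P_j$, Talagrand's inequality gives $X=m_j+G+\delta$ with $\mathbb E|\delta|^2\le2K_j$. So $z$ has mean $R$ and variance at most $4(1+K_j)$. Furthermore,
$$\log(\phi_{m_j}/\phi_\theta)=Rz-R^2/2=R(z-R)+R^2/2. \tag{10}$$
If $R\le\varepsilon\sqrt{1+K_j}$, then (10) gives $e_j(\phi_\theta)\le3\varepsilon(1+K_j)$, so $\theta$ is adequate.

Suppose that $\theta$ is not adequate. In particular, $R>\varepsilon\sqrt{1+K_j}$. Condition on the event that $(1+R)\Lambda^3\le B<2(1+R)\Lambda^3$ and that Lemma 3 succeeds. This event has probability at least $c/\Lambda$. Lemma 3(b) with $v=Ru+\delta$ gives
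$$P_j(W^c)\le N^{-32}+\frac{8K_j}{B^2}+\eta\le\frac{8(1+K_j)}{B^2}. \tag{11}$$

Let $\nu_I$ be the image under $z$ of $P$ restricted to $W\cap I$. We claim that some $\nu_I$ violates (9). Suppose that none does.

**Case $R>\Lambda$.** Take an even $t\in[\Lambda,2\Lambda]$ and sum Lemma 5(a) over the cells. This gives $\mathbb E[1_Wz^t]\le2(R/6)^t$, and hence
$$P(W\cap\{z\ge R/2\})\le2N^{-100}.$$
On the other hand, Cantelli's inequality gives $P_j(z\ge R/2)\ge\varepsilon^2/17$, and (11) gives $P_j(W^c)\le8\varepsilon^4$. The same probability is therefore at least $\pi_j\varepsilon^2/20\ge N^{-6}$, a contradiction.

**Case $R\le\Lambda$.** Define $g=e^{-2\varepsilon}\phi_{m_j}$ on $W$, and $g=\phi_\theta$ elsewhere. By (10), on $W\cap I$ we have
$$\log(1+g/S)\le\psi(b_I-\varepsilon+Rz-R^2/2),\qquad\psi(b_I)\le\log(1+\phi_\theta/S).$$
Summing Lemma 5(b) over the cells gives the first inequality of (8), since $2\eta N^{13}\le N^{-6}$. By (10), (11) and the Cauchy–Schwarz inequality,
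$$e_j(g)\le2\varepsilon+2R\sqrt{(1+K_j)P_j(W^c)}+\frac{R^2}2P_j(W^c)\le3\varepsilon(1+K_j).$$
So $\theta$ is adequate, again a contradiction. This proves the claim.

Take a pair $(I,t)$ that violates (9). By Lemma 3(a), $\widehat T_{I,t}\neq0$ and
$$|\langle\widehat T_{I,t},u^{\otimes t}\rangle|\ge\tfrac12(\kappa/\beta)^t\|\widehat T_{I,t}\|\ge\alpha^t\|\widehat T_{I,t}\|,\qquad\alpha=\Lambda^{-11}.$$
With probability at least $\exp(-\Lambda^C)$, the walk picks this pair, the conclusion of Lemma 4 holds, and $h$ has the sign of $\langle y,u\rangle$ with $\alpha R/4<|h|\le\alpha R/2$. The squared distance to $m_j$ then drops to at most
$$R^2-\alpha R|h|+h^2\le(1-\alpha^2/8)R^2.$$

The walk starts within distance $N^2$ of $m_j$, and every point within distance $\varepsilon$ is adequate. A walk of $\lceil\Lambda^{24}\rceil$ steps therefore visits an adequate point with probability at least $\exp(-\Lambda^C)$. Running $\exp(\Lambda^{C+1})$ walks and taking a union bound over $j$ proves Proposition 1, and with it Theorem 3. ∎

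### 4.4 Proof of Theorem 4

Let $M=2^k$, $w=k^3$, $a=3/k$ and $t=\lfloor k/\lceil\log_2w\rceil\rfloor$. Evaluating polynomials of degree less than $t$ over the field with $2^{\lceil\log_2w\rceil}$ elements, and keeping one bit of each value, gives $t$-wise independent uniform signs $y\in\{\pm1\}^w$. Their law is uniform on a list of $M$ vectors, with repetitions allowed.

For $s=\pm1$, let $F_s$ have density $1+s\sin(ax)$ with respect to $\mathcal N(0,1)$. Its mean is $sae^{-a^2/2}$. A Taylor expansion gives
$$\mathrm{KL}(F_s\|\mathcal N(0,1))=a^2/2+O(a^4),\qquad\mathrm{KL}(F_s\|\mathcal N(sa,1))=O(a^4).$$

Let $\mathbb F$ be the field with $2^{\lceil k/2\rceil}$ elements. Identify $[w]$ with a subset of $\mathbb F$, and label some of the $d$ coordinates by $[w]\times\mathbb F$. For each polynomial $f$ over $\mathbb F$ of degree at most $t$, define $P_f$ by
$$\rho_f(x)=\frac{dP_f}{d\gamma}(x)=\mathbb E_y\prod_{l=1}^w\big(1+y_l\sin(ax_{l,f(l)})\big).$$
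There are at least $M^{t/2}$ such polynomials. Every coordinate is marginally standard Gaussian, so $\mathbb E|X|^4\le3d^2$. By joint convexity of KL divergence, $\mathrm{OPT}=O(wa^4)=O(1/k)$. Since $y$ has entropy at most $\log M$,
$$\mathrm{KL}(P_f\|\gamma)\ge w\big(a^2/2-O(a^4)\big)-\log M\ge3k.$$

When the product is expanded, every term of $\rho_f-1$ involves more than $t$ coordinates. Distinct polynomials agree in at most $t$ places. So the functions $\rho_f-1$ are orthogonal in $L^2(\gamma)$, with squared norms at most $(1+a^2)^w\le e^{9k}$. This has two consequences.

First, by Bessel's inequality, $\mathbb E_\gamma h$ is a valid answer to a query $h$ for all but $n^2e^{9k}$ of the polynomials.

Second, the average $\bar P$ of any $e^{9k}$ or more of the $P_f$ has $\chi^2(\bar P\|\gamma)\le1$. For every density $q$, averaging over the same subfamily gives
$$\operatorname{avg}\mathrm{KL}(P_f\|q)\ge\operatorname{avg}\mathrm{KL}(P_f\|\bar P)=\operatorname{avg}\mathrm{KL}(P_f\|\gamma)-\mathrm{KL}(\bar P\|\gamma)\ge3k-\log2.$$
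Hence a single $q$ satisfies $\mathrm{KL}(P_f\|q)\le\log M$ for fewer than $e^{9k}$ polynomials.

Answer each query by $\mathbb E_\gamma h$ whenever that is valid. For each setting of its internal randomness, the algorithm then succeeds for at most $e^{9k}(1+n^3)$ polynomials. This is less than $M^{t/2}/2$ when $c$ is small and $M$ is large. Averaging over $f$ completes the proof. ∎

## Appendix A. Proofs of Technical Lemmas

Taking moments on slices of a scalar label goes back to sliced inverse regression [21], and higher-order versions are used for multi-index models in [8]. Here the label is the log-likelihood ratio $b(x)$. We use standard facts about Hermite polynomials, Gaussian tails and characteristic functions [4, 5, 15].

### A.1 Proof of Lemma 3

For $|x|\le N^{10}$ and $t\le D$, we have
$$\|H_t(x-\theta)\|\le\big(|x-\theta|+\sqrt{d+t}\big)^t\le U:=e^{D\Lambda}.$$
Start with $W$ equal to the whole ball. In each round, use fresh samples to estimate every mass $P(W\cap I)$, and every tensor $T_{I,t}=\mathbb E[1_{W\cap I}H_t(X-\theta)]$, to within $\eta\Lambda^{-4D}/10$.

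If all estimates satisfy $\|\widehat T_{I,t}\|\le\beta^t(\widehat P(W\cap I)+\eta/2)$, stop. Part (a) then holds. Otherwise, take a violating pair, put $A=\widehat T_{I,t}/\|\widehat T_{I,t}\|$, and delete from $W$ the set
$$\{x:|\langle A,H_t(x-\theta)\rangle|>\beta^t\}.$$
If the deleted mass is $p$, then
$$\beta^tP(W\cap I)+\eta/4\le\langle A,T_{I,t}\rangle\le\beta^tP(W\cap I)+Up.$$
So there are at most $4U/\eta$ deletions when the estimates are accurate, and we abort if there are more. By Chebyshev's inequality, $\exp(\Lambda^C)$ samples make all estimates accurate with probability at least $1/2$. The tensors have at most $d^D$ entries, which gives the running time.

For (b), consider one deletion. Let $A[H_s(G)]$ denote the contraction of $A$ with $H_s(G)$ in $s$ slots. By Hermite orthogonality, $\mathbb E\|A[H_s(G)]\|^2=s!$. When $|v|\le B$, the binomial expansion of $H_t(G+v)$ gives
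$$|\langle A,H_t(G+v)\rangle|\le\Psi(G):=\sum_{s=0}^t\binom tsB^{t-s}\,\|A[H_s(G)]\|.$$
Take $q=2D\Lambda$. By hypercontractivity, $\|\Psi\|_{L^q}\le(B+\sqrt{qD})^t\le(\beta/3)^t$. Hence $\Pr(\Psi>\beta^t)\le e^{-q}$. Summing over all deletions gives at most $(4U/\eta)e^{-q}\le\eta$. ∎

### A.2 Proof of Lemma 4

Let $a=2/\alpha^2$, and call a Gaussian vector *tilted* if it has law $\mathcal N(0,I+auu^\top)$. Let $E_s=\mathbb E\,T(G_1,\dots,G_t)^2$ when the first $s$ vectors are tilted and the others are standard. Then
$$E_0=\|T\|^2,\qquad E_t\ge a^t\langle T,u^{\otimes t}\rangle^2\ge2^tE_0.$$
So $E_{s+1}\ge2E_s$ for some $s<t$.

Form $y$ with its first $s$ vectors tilted. By symmetry of $T$, we have $E_s=\mathbb E|y|^2$ and $E_{s+1}=E_s+a\,\mathbb E\langle y,u\rangle^2$. Thus the variable $\zeta=\langle y,u\rangle^2-\alpha^2|y|^2/4$ satisfies $\mathbb E\zeta\ge\alpha^2E_s/4$. Also $\zeta\le|y|^2$, and $\mathbb E|y|^4\le9^tE_s^2$ by hypercontractivity. By the Cauchy–Schwarz inequality, the tilted probability of $\{\zeta>0\}$ is at least $p=\alpha^49^{-t}/16$.

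The density of the standard law relative to the tilted law is at least $\exp\big(-\frac12\sum_{i\le s}\langle G_i,u\rangle^2\big)$. Under the tilted law, this sum is $1+a$ times a $\chi^2_s$ variable. It is therefore at most $C(1+a)\,t\log(2/\alpha)$ outside an event of probability $p/2$. Hence the standard probability of $\{\zeta>0\}$ is at least
$$\frac p2\exp\big(-C(1+a)\,t\log(2/\alpha)\big)\ge\exp(-Ct/\alpha^3).\qquad∎$$

### A.3 Proof of Lemma 5

Let $Z\sim\mathcal N(0,1)$ and $a_t=\int\mathrm{He}_t\,d\nu$. Part (a) follows from (9) and the identity
$$z^t=\sum_{s=0}^t\binom ts\mathrm{He}_s(z)\,\mathbb EZ^{t-s}.$$

For (b), note that $\kappa\le1$ and $\kappa R\le\varepsilon/12$. Let $h(z)=\psi(b-\varepsilon+Rz-R^2/2)$. Let $\tilde\nu$ be the signed measure with density $\sum_{t\le D}a_t\mathrm{He}_t/t!$ with respect to $\mathcal N(0,1)$.

**Replacing $\nu$ by $\tilde\nu$.** The two measures have the same moments up to order $D$, and the density of $\tilde\nu$ has $L^2$ norm at most $2\bar a$. By (a) and the Cauchy–Schwarz inequality, the measure $\nu+|\tilde\nu|$ has mass at most $3\bar a$ and $D$-th moment at most $3\bar a(2\sqrt D)^D$. Taylor's theorem then bounds the Fourier transform $\Phi$ of $\nu-\tilde\nu$:
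$$|\Phi(\omega)|\le3\bar a\min\big\{1,\ (6|\omega|/\sqrt D)^D\big\}.$$
The function $\psi''$ is the logistic density, whose characteristic function is $\pi\omega/\sinh(\pi\omega)$. Integrating twice gives
$$\psi(s)=\log2+\frac s2+\int_{\mathbb R}\frac{1-\cos\omega s}{2\omega\sinh\pi\omega}\,d\omega.$$
Since $\nu-\tilde\nu$ annihilates affine functions,
$$\Big|\int h\,d(\nu-\tilde\nu)\Big|\le\int_{\mathbb R}\frac{|\Phi(R\omega)|}{2\omega\sinh\pi\omega}\,d\omega.$$
For $|\omega|\le\Lambda$ we have $6R|\omega|/\sqrt D\le|\omega|/(2\Lambda)$, so this range contributes at most $\bar a2^{-D}$. The remaining range contributes at most $\bar ae^{-\Lambda}$. The total is at most $\eta$.

**Integrating against $\tilde\nu$.** For real $s$ and complex $\zeta$ with $|\zeta|\le1$, we have $|1+e^{s+\zeta}|\ge(1+e^{s+\operatorname{Re}\zeta})/2$. Hence $|\psi'(s+\zeta)|\le6\psi'(s)$, and Cauchy's estimate gives
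$$|\psi^{(t)}(s)|\le6\,(t-1)!\,\psi'(s)\qquad(t\ge1).$$
Let $Y=b+RZ-R^2/2$. Gaussian integration by parts yields
$$\int h\,d\tilde\nu=\sum_{t\le D}\frac{a_tR^t}{t!}\,\mathbb E\psi^{(t)}(Y-\varepsilon)\le a_0\,\mathbb E\psi(Y-\varepsilon)+\varepsilon\bar a\,\mathbb E\psi'(Y-\varepsilon),$$
where we used $6\sum_{t\ge1}(\kappa R)^t\le\varepsilon$. Since $\psi$ is convex and $\psi'\le1$, the right side is at most $a_0\mathbb E\psi(Y)+\eta$. Finally, Jensen's inequality gives
$$\mathbb E\psi(Y)\le\log(1+\mathbb Ee^Y)=\psi(b).\qquad∎$$
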